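# DP-REC Revisited: A Short & Bitrate-Free Proof of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning calls for client messages that are both short and private. The DP-REC algorithm of Triastcyn, Reisser and Louizos obtains both properties from one importance sampling step, but its privacy proof is long and pays for an approximation in every round. In this work, we give an elementary proof that uses no approximation. One application of Chebyshev's association inequality and one of Jensen's inequality control the privacy loss of a round in both directions. We recover the original theorem and strengthen it: the additive, bitrate-dependent term in $\delta$ can be dropped.

## 1 Introduction

In federated learning (FL), clients keep their data and send only model updates to a server. These updates are expensive to transmit and can expose the data behind them. Triastcyn et al. (2021) address both problems with DP-REC, which is built on relative entropy coding (REC) (Havasi et al., 2019; Flamich et al., 2020). A client draws $2^b$ candidate updates from a public prior, selects one by importance sampling, and sends its $b$-bit index. Their main theorem states that this procedure satisfies differential privacy (DP), even though the server can reconstruct every candidate.

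The obstacle to proving it is self-normalization. The likelihood ratio of a message is one importance weight divided by the average of all the weights, and these two quantities are dependent. The original proof separates them by replacing the selected candidate with an exact sample, using a bias bound of Agapiou et al. (2017). This replacement is carried recursively through all rounds, after which each direction of the privacy loss needs its own calculation. The accumulated bias becomes an extra term in $\delta$.

In this work, we show that the dependence has a favorable sign, so that there is no need to remove it. First, we bound the moments of the exact likelihood ratio by a single chain of inequalities that serves both directions. Second, we deduce the theorem, without the extra term, from the tower property and Markov's inequality. Third, in a supplement that the main proof does not use, we adapt the argument to client subsampling.

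## 2 DP-REC for private communication at any bitrate

We first recall the mechanism, then specify the privacy notion, and finally state the guarantee.

### 2.1 REC for client updates

Fix the client to be protected, and count each of its messages as one round. In round $t$ there is a public prior $p=p^{(t)}_{\theta}$ and a data-dependent update distribution $q=q^{(t)}_{\phi}$. Both may depend on everything released earlier. With $K=2^b$, the client draws $\Delta_1,\dots,\Delta_K$ independently from $p$ and computes

$$
W_k=\frac{q(\Delta_k)}{p(\Delta_k)},\qquad \bar W=\frac1K\sum_{k=1}^K W_k .
$$

Using private randomness, it then selects $k^*=k$ with probability $W_k/(K\bar W)$. The server receives $k^*$ and the seed that generated the candidates, and decodes $\Delta_{k^*}$. As in the original analysis, the random generator is treated as ideal, so we regard $(\Delta_{1:K},k^*)$ as the message.

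DP-REC uses $p=\mathcal N(0,\sigma^2I)$ and $q=\mathcal N(\phi,\sigma^2I)$, where the update $\phi$ is clipped to $\|\phi\|_2\le C$. Our theorems hold for general $p$ and $q$.

### 2.2 Client-level privacy for DP-REC

The guarantee concerns adding or removing a client. Following Triastcyn et al. (2021, Appendix A.1), a removed client is represented by a uniformly distributed index. This is what the encoder produces when $q=p$, that is, for a zero update.

Let $Q$ be the law of the entire transcript when the client is present, and $P$ its law when the client is removed. All other entries of the transcript, such as other clients' messages and the server's choices, have the same conditional law given the past under $Q$ and $P$. The algorithm is $(\varepsilon,\delta)$-DP if, for all datasets and all events $\Omega$,

$$
Q(\Omega)\le e^{\varepsilon}P(\Omega)+\delta
\qquad\text{and}\qquad
P(\Omega)\le e^{\varepsilon}Q(\Omega)+\delta . \tag{1}
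$$

If local training is randomized, we may fix its random choices, since (1) is preserved by averaging.

For $\alpha>1$, the Rényi divergence is $\mathcal D_\alpha(q\|p)=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}$. When it is finite in both directions, $p$ and $q$ have the same null sets. The weights $W_k$ are then i.i.d., positive and of mean one, and for $\lambda>0$,

$$
\mathbb E\big[W_1^{\lambda+1}\big]=e^{\lambda\mathcal D_{\lambda+1}(q\|p)},
\qquad
\mathbb E\big[W_1^{-\lambda}\big]=e^{\lambda\mathcal D_{\lambda+1}(p\|q)} . \tag{2}
$$

### 2.3 Privacy analysis of DP-REC

In place of an importance sampling bound, we use Chebyshev's association inequality (Hardy et al., 1952, pp. 43–44). If $f,g\ge0$, with one nondecreasing and the other nonincreasing, then for any real random variable $X$,

$$
\mathbb E[f(X)g(X)]\le\mathbb E[f(X)]\,\mathbb E[g(X)] . \tag{3}
$$

To see this, let $X'$ be an independent copy of $X$ and take expectations in

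$$
f(X)g(X)+f(X')g(X')\le f(X)g(X')+f(X')g(X).
$$

**Theorem 1.** *Suppose that in each round $t$, for every history and every client dataset,*

$$
c^{(t)}_\alpha\ge\max\Big\{\mathcal D_\alpha\big(q^{(t)}_\phi\|p^{(t)}_\theta\big),\ \mathcal D_\alpha\big(p^{(t)}_\theta\|q^{(t)}_\phi\big)\Big\}\qquad(\alpha>1).
$$

*Then for every bitrate $b$ and every $\varepsilon\ge0$, the transcript of $T$ rounds of DP-REC is $(\varepsilon,\delta)$-DP with*

$$
\delta=\inf_{\lambda>0}\ e^{-\lambda\varepsilon}\prod_{t=1}^T e^{2\lambda c^{(t)}_{\lambda+1}} .
$$

*Proof.* See Appendix A.1. ∎

Theorem 1 of Triastcyn et al. (2021) is the same statement with the nonnegative term $\frac{12}{2^b}\sum_{t}e^{c_2^{(t)}}$ added to $\delta$, so it follows at once. The idea of our proof is that raising a weight also raises the average by which it is divided. The moments of the ratio are therefore bounded by a product of two factors, one for the weight and one for the average. Each factor costs one Rényi divergence.

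**Compression by parts.** Suppose $p$ and $q$ factor over groups of parameters, and the groups are encoded independently. The likelihood ratio of a round is then a product of independent ratios, and the one-round bound (4) in Appendix A.1 applies to each. The moments in (2) also multiply across groups. Theorem 1 therefore holds with the same constants, however the bits are allocated.

**The factor of two.** No constant $\kappa<2$ can replace the $2$ in Theorem 1. Take $T=1$, $a>0$, and the two-point distributions $p\propto(1,e^a)$ and $q\propto(e^a,1)$. The weights are $e^{\pm a}$, so $c_\alpha=a$ is admissible. Letting $\lambda\to\infty$ would give $\delta=0$ for all $\varepsilon>\kappa a$. However, with positive probability the likelihood ratio equals $Ke^a/(e^a+(K-1)e^{-a})$, which tends to $e^{2a}$ as $K\to\infty$.

**Privacy amplification.** Subsampling requires a bound for convex functions other than powers. The exchange of two independent copies that proves (3) provides one.

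**Theorem 2 (Convex comparison).** *Let $W_0,W_1,\dots,W_K$ be i.i.d., positive and of mean one, and let $\bar W$ be the average of $W_1,\dots,W_K$. For every convex $f:(0,\infty)\to[0,\infty)$,*

$$
\mathbb E\big[f(W_1/\bar W)\big]\le\mathbb E\big[W_1f(W_0/W_1)\big].
$$

*Proof.* See Appendix A.2. ∎

The right side is the mean of $f\big(\frac{d(q\otimes p)}{d(p\otimes q)}\big)$ under $p\otimes q$. For DP-REC, these two product measures are Gaussians with covariance $\sigma^2I$ and means $(\phi,0)$ and $(0,\phi)$, which are at most $\sqrt2\,C$ apart.

Now suppose that a round releases the client's message with probability $\gamma$ and a uniform-index message otherwise, and that this choice is hidden. Apply Theorem 2 to $f(x)=(1-\gamma+\gamma x)^s$ with $s\in\{\lambda+1,-\lambda\}$. It shows that both Rényi divergences of the round obey the bounds for the sampled Gaussian mechanism (Mironov et al., 2019) with rate $\gamma$, noise $\sigma$ and sensitivity $\sqrt2\,C$.

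The accountant of Triastcyn et al. (2021, Appendix B) instead substitutes $(1-\gamma)p+\gamma q$ for $q$. Theorem 1 covers a client that encodes this mixture. Encoding a mixture is different from mixing two encodings, and we make no claim about that substitution for the latter mechanism.

## 3 Related work

To our knowledge, the only earlier proof of the DP-REC theorem is that of Triastcyn et al. (2021). We keep two of their ideas: splitting the likelihood ratio into a weight and a normalizer, and bounding the normalizer by Jensen's inequality. Composing moment bounds and converting them to $(\varepsilon,\delta)$ is the standard argument of Abadi et al. (2016) and Mironov (2017). The change of measure that draws one candidate from the target is also familiar, for instance from particle MCMC (Andrieu et al., 2010). Our contribution is to apply (3) under this change of measure. Doing so replaces the bias bound, the recursion that propagates its error, and the separate calculations for the two directions.

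The closest privacy result for the same encoder is due to Shah et al. (2022, Theorem 3.2). They show that it turns an $\varepsilon$-locally private mechanism into a $2\varepsilon$-locally private one for every $K$, by bounding the weight and the normalizer pointwise. This needs bounded likelihood ratios, which Gaussians do not have. Our one-round bound can be seen as a counterpart for moments. Liu et al. (2024) prove pure and approximate DP guarantees for a different encoder, the Poisson private representation, which reproduces the target distribution exactly.

Finally, Phan et al. (2026) study self-normalized weights at every sample size. In our notation, they bound the Kullback–Leibler divergence of one message from the uniform-index message by $\mathrm{KL}(q\|p)+\log2$. Theorem 1 needs orders above one and both directions, and it leaves no room for an additive constant in each round.

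## 4 Conclusion

The privacy of DP-REC does not depend on how well the selected candidate approximates a sample from the update distribution. It follows from monotonicity, symmetry and convexity, which hold for any number of candidates. The bitrate can thus be chosen for accuracy and communication cost alone. A natural next step is to sharpen the accounting for Gaussians by evaluating the normalizer moment in (4), where the Jensen step discards the benefit of averaging $K$ weights.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Fix $\lambda>0$. We may assume that every $c^{(t)}_{\lambda+1}$ is finite. Let $s$ be either $\lambda+1$ or $-\lambda$, and note that $1-s$ is then the other of these two numbers.

*One round.* Condition on the history before round $t$. The candidates have the same law under $Q$ and $P$. Given the candidates, the index $k$ has probability $W_k/(K\bar W)$ under $Q$ and $1/K$ under $P$. The likelihood ratio of the message is therefore $\ell_t=W_{k^*}/\bar W$. Under $P$ the index is independent of the candidates, so by symmetry $\ell_t$ is distributed as $W_1/\bar W$.

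Write $\mathbb E^*[Z]=\mathbb E[W_1Z]$. This is the expectation when $\Delta_1$ is drawn from $q$ and the other candidates are drawn independently from $p$. Then

$$
\begin{aligned}
\mathbb E\big[(W_1/\bar W)^s\big]
&=\mathbb E^*\big[W_1^{s-1}\,\bar W^{-s}\big]\\
&\le\mathbb E^*\big[W_1^{s-1}\big]\ \mathbb E^*\big[\bar W^{-s}\big]\\
&=\mathbb E\big[W_1^{s}\big]\ \mathbb E\big[\bar W^{1-s}\big]\\
&\le\mathbb E\big[W_1^{s}\big]\ \mathbb E\big[W_1^{1-s}\big].
\end{aligned}\tag{4}
$$

The second line is (3), applied conditionally on $W_2,\dots,W_K$. Indeed, $s-1$ and $-s$ have opposite signs, so $W_1^{s-1}$ and $\bar W^{-s}$ are oppositely monotone in $W_1$. The third line holds because $\mathbb E[W_k\bar W^{-s}]$ does not depend on $k$, and so equals its average over $k$, which is $\mathbb E[\bar W^{1-s}]$. The fourth line is Jensen's inequality $\bar W^{1-s}\le\frac1K\sum_kW_k^{1-s}$, valid because $1-s\notin(0,1)$.

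By (2), the last product in (4) is at most $e^{2\lambda c^{(t)}_{\lambda+1}}$.

*All rounds.* The likelihood ratio of the transcript is $L=dQ/dP=\prod_t\ell_t$, since every other entry contributes a factor of one. The bound above holds for every history, so the tower property gives

$$
\mathbb E_P\big[L^{s}\big]\le M:=\prod_{t=1}^Te^{2\lambda c^{(t)}_{\lambda+1}}
\qquad\text{for } s\in\{\lambda+1,-\lambda\}.
$$

In particular, $\mathbb E_Q[L^\lambda]=\mathbb E_P[L^{\lambda+1}]\le M$. For any event $\Omega$, Markov's inequality yields

$$
\begin{aligned}
Q(\Omega)&\le e^\varepsilon P(\Omega)+Q\big(L>e^{\varepsilon}\big)\le e^\varepsilon P(\Omega)+e^{-\lambda\varepsilon}M,\\
P(\Omega)&\le e^\varepsilon Q(\Omega)+P\big(L^{-1}>e^{\varepsilon}\big)\le e^\varepsilon Q(\Omega)+e^{-\lambda\varepsilon}M .
\end{aligned}
$$

Taking the infimum over $\lambda$ proves the theorem. ∎

### A.2 Convex comparison

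We prove Theorem 2. Condition on $W_2,\dots,W_K$ and let $S$ be their sum. For $x>y>0$, put $u=K/(x+S)$ and $v=K/(y+S)$, so that $u<v$. By convexity, the chord of $f$ over $[yu,yv]$ has slope at most that of the chord over $[xu,xv]$. Clearing denominators gives

$$
xf(yv)+yf(xu)\le yf(xv)+xf(yu).
$$

The left side is the sum of $W_0f(W_1/\bar W)$ over the two assignments $(W_0,W_1)=(x,y)$ and $(y,x)$. The right side is the corresponding sum of $W_1f(W_0/\bar W)$. The two expressions agree when $W_0=W_1$. Since $W_0$ and $W_1$ are i.i.d., this proves the first inequality in

$$
\begin{aligned}
\mathbb E\big[f(W_1/\bar W)\big]
&=\mathbb E\big[W_0f(W_1/\bar W)\big]
\le\mathbb E\big[W_1f(W_0/\bar W)\big]\\
&=\mathbb E\big[\bar Wf(W_0/\bar W)\big]
\le\mathbb E\big[W_1f(W_0/W_1)\big].
\end{aligned}
$$

The first equality uses that $W_0$ has mean one and is independent of the other weights. The second uses symmetry in $W_1,\dots,W_K$. The last step is Jensen's inequality for the convex function $z\mapsto zf(W_0/z)$. ∎

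## B Additional discussion

The original proof makes two assertions that go beyond the statement of its theorem. We do not use them, and neither follows from the divergence bounds alone.

**Two-sided tails.** The original argument seeks to bound $Q(|\log L|>\varepsilon)$ by $\delta$. Along the way it bounds an expectation $\mathbb E[e^{\lambda|X|}]$ by the larger of $\mathbb E[e^{\lambda X}]$ and $\mathbb E[e^{-\lambda X}]$, which is not valid in general.

For a counterexample to the tail bound, take $p=(0.5,0.5)$, $q=(0.55,0.45)$, $T=\lambda=1$ and $\varepsilon=0.09$. The weights are $1.1$ and $0.9$, so $e^{c_2}=1/0.99$ is admissible. As $b\to\infty$, we have $\bar W\to1$ in probability, and hence $Q(|\log L|>\varepsilon)\to1$. The asserted bound tends to $e^{-0.09}/0.99^2<0.94$. The theorem is unaffected, because each inequality in (1) needs only one tail.

**Substituting a client.** Applying (1) twice, through $P$, gives $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP for replacing one client's data by other data. The original proof remarks that $(2\varepsilon,2\delta)$ holds, but this fails for general distributions.

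Let $q,p,q'$ be Bernoulli with means $\eta,\eta^2,\eta^4$. For small $\eta$, the value $c_2=\log3$ is admissible for both $q$ and $q'$. Take $T=\lambda=1$ and $e^{2\varepsilon}=1/(2\eta^3)$. As $b\to\infty$, the original bound on $\delta$ tends to $9\sqrt2\,\eta^{3/2}$. By the law of large numbers, the probabilities of decoding a one tend to $\eta$ for $q$ and to $\eta^4$ for $q'$. Since $\eta-e^{2\varepsilon}\eta^4=\eta/2$ exceeds $18\sqrt2\,\eta^{3/2}$ for small $\eta$, the $(2\varepsilon,2\delta)$ guarantee fails for all sufficiently large $b$.
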